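# Data Distribution Valuation from a Few Appraisals

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2024) value a vendor's data distribution by its negated maximum mean discrepancy (MMD) to a ground truth, assuming that each vendor is a Huber contamination of that truth. Without a reference dataset their method has an error of the order of the contamination level, and they ask for a matching lower bound. We give a worst-case bound of this order, and determine how fast the error can fall when the true values of $q$ chosen vendors are revealed. We call such a query an *appraisal*.

Suppose that the vendors' distributions and a contamination bound $\varepsilon$ are known, and that appraisals are exact. For deterministic policies, in the worst case over markets and kernels bounded by 1, the optimal error in valuing *all* vendors is $\Theta(\min\{\varepsilon,\sqrt{\varepsilon/(q+1)}\})$ for $\varepsilon\le1/2$. The upper bound depends neither on the number of vendors nor on the dimension. For every fixed $\varepsilon\in(0,1)$ and $q\to\infty$, we find the exact leading constant, both for valuation and for selecting a vendor. The valuation upper bound extends to finite samples. If each answer can instead be wrong by $\tau\le\delta/100$, then for fixed $\varepsilon$ the number of appraisals needed for accuracy $\delta$ is polynomial in $1/\delta$ when $\tau=O(\delta^2)$, and superpolynomial when $\tau\gg\delta^2\sqrt{\log(1/\delta)}$.

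## 1 Introduction

*Data distribution valuation* [1] helps a buyer choose among $n$ vendors. Vendor $i$ sells access to a distribution $P_i=(1-\varepsilon_i)P^*+\varepsilon_iQ_i$, whose value is $\Upsilon(P_i)=-d(P_i,P^*)$. Here $P^*$ is the ground truth, $Q_i$ is arbitrary, and $d$ is the MMD.

Xu et al. [1] analyze two situations. With a reference sample from $P^*$, only sampling error remains [1, Prop. 1]. With none, they substitute a mixture of the vendors and incur an error $O(\varepsilon)$, where $\varepsilon$ bounds the $\varepsilon_i$ [1, Prop. 2]. They leave a matching lower bound open [1, App. C, Q6]. They also ask about markets with a *clean* vendor, one with $P_i=P^*$, and reduce the search for it to a game in which uniform guessing is optimal [1, Prop. 3 and Q7].

A buyer may well be between these situations. A third party may keep its reference private and sell scores one at a time, or a trial purchase may reveal what one vendor is worth. We therefore ask: *how many true values does it take to value a whole market?*

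One might expect the answer to be about $n$. The value of one vendor is the distance from one point to a hidden point of an infinite-dimensional space, and seems to say little about the other distances. This expectation is correct if Huber contamination is replaced by total variation contamination, or if MMD is replaced by total variation distance (Sec. 4.2). It is wrong for the combination chosen in [1]. Any one Huber vendor confines the embedding of $P^*$ to an ellipsoid whose squared axes have a bounded sum, so few directions matter.

Our contributions concern deterministic policies that know $\varepsilon$, in the worst case over markets and bounded kernels.

- We determine the optimal valuation error from $q$ exact appraisals, including its leading constant as $q\to\infty$ (Theorem 1). A non-adaptive policy attains it. For $\varepsilon\le1/2$, even $1/\varepsilon$ appraisals improve on the $O(\varepsilon)$ guarantee of [1] by only a constant factor, already for a Gaussian kernel (Proposition 1).
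- We determine the leading constant of the optimal selection regret, with and without a clean vendor (Theorem 2). The promise of a clean vendor divides the asymptotic number of appraisals by exactly $4/\varepsilon$.
- We show that sampling error enters our valuation bound additively (Theorem 3), whereas much smaller adversarial errors in the answers can force exponentially many appraisals (Theorem 4).

**Table 1:** Exact appraisals necessary and sufficient for accuracy $\delta$, up to a factor $1+o(1)$ as $\delta\to0$ with $\varepsilon$ fixed. The kernel is bounded by 1, and $\kappa$ is defined in Eq. (1).

| Task | Appraisals |
|---|---|
| Value every vendor | $\kappa(\varepsilon)/\delta^2$ |
| Select a vendor | $2\varepsilon/((1-\varepsilon)\delta^2)$ |
| Select a vendor, given that one is clean | $\varepsilon^2/(2(1-\varepsilon)\delta^2)$ |

## 2 Related Work

**Without appraisals.** Our model of vendors and values is that of [1], which builds on the MMD estimator of [2]. Cribeiro-Ramallo et al. [3] prove minimax lower bounds for estimating MMD from samples. Nafshi and Makar [4] study the range of MMD values compatible with contaminated data. These works do not address what the values of some vendors imply about the others.

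**With distance or value queries.** Moran and Nesterova [5] reconstruct a hidden point from approximate distance queries. They characterize the limiting error and study whether finitely many queries attain it. We allow queries only at the vendors, and seek dimension-free rates.

The closest results concern misspecified linear bandits in dimension $d$. There, errors in the answers can force exponentially many queries [6], while nearly linearly many suffice if an error amplification of $O(\sqrt d)$ is accepted [7]. Our values are nonlinear in the hidden point and the dimension is unbounded, so the problem is nontrivial even with exact answers. The lower bound in Theorem 4 realizes the nearly orthogonal construction of [6, 7] inside a Huber market.

**Techniques.** We borrow optimistic querying [8], the triangular determinant argument for greedy approximation [9], and the bounding of trimmed means by $L^2$ inner products [10]. Our clean-vendor example is the subset selection channel of local privacy [11]. The upper bound in Theorem 4 uses tensor powers in the manner of [12, 13].

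## 3 Model, Problem Statement and MMD

Let $k$ be a measurable kernel with $k(z,z)\le1$, separable reproducing kernel Hilbert space $\mathcal H$, and feature map $\varphi$. For a general bound $K$, all distances scale by $\sqrt K$. Write $\mu(P)=\mathbb E_P\varphi$, so that $d(P,P')=\|\mu(P)-\mu(P')\|$. The covariance operator of $\varphi$ under any distribution has trace at most 1.

**Huber model.** A *market* consists of a kernel and distributions $P_1,\dots,P_n$. Fix $\varepsilon\in(0,1)$. A ground truth $P^*$ is *admissible* if $(1-\varepsilon)P^*\le P_i$ as measures for every $i$. This is equivalent to the Huber model with all $\varepsilon_i\le\varepsilon$.

**Problem statement.** The buyer knows the market and $\varepsilon$, but not $P^*$. Appraising vendor $i$ returns $\Upsilon(P_i)$. A policy is deterministic and makes at most $q$ appraisals, possibly adaptively. We consider three minimax quantities, with the worst case taken over all $n$, all markets and all admissible truths.

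- $E_q$ is the optimal error $\max_i|\hat\Upsilon_i-\Upsilon(P_i)|$ of a policy that outputs estimates $\hat\Upsilon_1,\dots,\hat\Upsilon_n$.
- $R_q$ is the optimal regret $\max_i\Upsilon(P_i)-\Upsilon(P_{\hat\imath})$ of a policy that outputs a vendor $\hat\imath$.
- $R_q^{\rm clean}$ is the optimal regret under the promise $P^*\in\{P_1,\dots,P_n\}$.

Lower bounds on these quantities do not stem from limited previews, since the buyer knows every $P_i$. Define

$$\chi=\frac{\varepsilon}{1-\varepsilon},\qquad \gamma=\min\{\chi,1/\chi\},\qquad \kappa=\frac\chi4\Big(1+\gamma+\sqrt{2+2\gamma}\Big).\tag{1}$$

Note that $\chi/2\le\kappa\le\chi$. We write $\chi(\alpha),\gamma(\alpha),\kappa(\alpha)$ for these quantities at another level $\alpha$.

## 4 MMD-based Valuation with Appraisals

### 4.1 Valuing Every Vendor

**Theorem 1.** For all $\varepsilon\in(0,1)$ and $q\ge1$, a non-adaptive policy achieves error at most $\sqrt{\kappa/q}$. For fixed $\varepsilon$ and $q\to\infty$,
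$$E_q=(1+o(1))\sqrt{\kappa/q}.$$

*(Proof in Apps. A.2 and A.3)* The policy runs Gram–Schmidt on the vectors $\mu(P_i)-\mu(P_1)$. It appraises a vendor whenever the variance of $P_1$ in that vendor's new direction exceeds $1/q$. The other values are computed from trimmed means.

As $\varepsilon\to0$, we have $\kappa\sim(1+\sqrt2)\varepsilon/4$. This constant arises because the hardest pair of ground truths is asymmetric. One coincides with a vendor in MMD. The other moves a shorter way in the opposite direction, and also sideways, so that all other vendors keep the same value.

The lower bound in Theorem 1 uses a linear kernel in growing dimension. The next bound is uniform in $\varepsilon$ and $q$, and uses the Gaussian kernel, as do the experiments of [1].

**Proposition 1.** Let $\varepsilon\le1/2$, $q\ge0$ and $n=\max\{q+2,\lceil2/\varepsilon\rceil\}$. There is a market of $n$ vendors on $\mathbb R^n$, with kernel $e^{-\|z-z'\|^2/2}$, on which every policy has worst-case error at least
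$$\tfrac1{20}\min\big\{\varepsilon,\sqrt{\varepsilon/(q+1)}\big\}.$$

*(Proof in App. A.3)* All values lie in $[-2\varepsilon,0]$, so $E_q\le\varepsilon$. Together with Theorem 1, this gives $E_q=\Theta(\min\{\varepsilon,\sqrt{\varepsilon/(q+1)}\})$ for $\varepsilon\le1/2$, with absolute constants. The case $q=0$ answers [1, Q6] in the worst-case sense, and the error remains of order $\varepsilon$ for all $q\le1/\varepsilon$.

### 4.2 Selecting a Vendor

**Theorem 2.** For fixed $\varepsilon\in(0,1)$ and $q\to\infty$,
$$R_q=(1+o(1))\sqrt{\frac{2\varepsilon}{(1-\varepsilon)q}},\qquad R_q^{\rm clean}=(1+o(1))\frac{\varepsilon}{\sqrt{2(1-\varepsilon)q}}.$$

*(Proof in App. A.4)* Suppose that one vendor is clean and all others have value below $-\delta$. Uniform search, as suggested by the game in [1], needs order $n$ appraisals to find it. By Theorem 2, $(1+o(1))\varepsilon^2/(2(1-\varepsilon)\delta^2)$ appraisals suffice as $\delta\to0$, however large $n$ is.

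**On the roles of Huber and MMD.** Write $\Delta_z$ for the point mass at $z$. For orthonormal $e_i$, the vendors $(1-\varepsilon)\Delta_0+\varepsilon\Delta_{e_i}$ are within total variation $\varepsilon$ of one another. Under the linear kernel, their pairwise MMD is $\sqrt2\varepsilon$.

Next, put $t=\varepsilon/(2-\varepsilon)$ and give vendor $i$ the density $1+tz_i$ relative to the uniform law on $\{\pm1\}^n$. Each of these vendors is an admissible truth, and their pairwise total variation distance is $t/2$.

In both examples any vendor could be the truth, and all others would then have the same value. So if total variation replaces either the contamination model or the metric, $n-2$ appraisals still leave regret of order $\varepsilon$.

### 4.3 Finite Samples and Inexact Appraisals

Now suppose that the buyer sees only an i.i.d. preview $D_i\sim P_i$ from each vendor. The appraiser holds a private i.i.d. sample $D^*\sim P^*$. It returns the dataset value $\nu(D_i)$ of [1], which is the negated MMD between the empirical distributions of $D_i$ and $D^*$.

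**Theorem 3.** Let $q\ge1$ and $\beta\in(0,1)$, and let every sample have size at least $m$. From $q$ non-adaptively chosen scores $\nu(D_i)$, the buyer can compute estimates such that, with probability at least $1-\beta$,
$$\max_i|\hat\Upsilon_i-\Upsilon(P_i)|\le\sqrt{\frac\kappa q}+\frac{8\zeta}{1-\varepsilon},\qquad \zeta:=\frac{1+\sqrt{2\log((n+3)/\beta)}}{\sqrt m}.$$

*(Proof in App. A.5)* For $\varepsilon$ bounded away from 1, about $1+\varepsilon m$ scores thus give the same order of guarantee as applying the estimator of [1] to every vendor with $D^*$ in hand.

Sampling moves the embeddings, but the answers remain exact distances between the moved points. Errors added separately to each answer behave differently. Return to known $P_i$, and let $N(\delta,\tau)$ be the least number of appraisals that guarantees valuation error at most $\delta$ when an adversary may change each answer by up to $\tau$.

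**Theorem 4.** Fix $\varepsilon\in(0,1)$. There are $c,C,\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $0\le\tau\le\delta/100$,
$$c\Big(\log\frac1\delta+\frac{\tau^2}{\delta^4}\Big)\le\log N(\delta,\tau)\le C\Big(1+\frac{\tau^2}{\delta^4}\Big)\log\frac1\delta .$$

*(Proof in App. A.5)* Answers that are a hundred times more accurate than the target still require $e^{\Omega(1/\delta^2)}$ appraisals. A polynomial budget requires about twice as many correct digits in the answers as in the output.

## 5 Discussion

In the worst case, the $O(\varepsilon)$ error of reference-free valuation cannot be improved in order. Beyond $1/\varepsilon$ appraisals it decays at a rate independent of the size of the market.

Our sharp constants are worst-case over kernels, and a fixed kernel in fixed dimension may allow faster rates. The lower bounds assume that only vendors can be appraised, and not distributions of the buyer's own design. Theorem 3 is an upper bound only, as we do not prove a matching bound for scores computed from random samples. Two further questions remain open: the logarithmic gap in Theorem 4, and the exact constants for randomized policies that may fail with a fixed probability (App. A.4 gives lower bounds).

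## A Proofs and Derivations

### A.1 Useful Lemmas

In the upper bounds we put the origin at $\mu(P_1)$, writing $v_i=\mu(P_i)-\mu(P_1)$ and $x^*=\mu(P^*)-\mu(P_1)$. Appraising vendor 1 reveals $\|x^*\|$. After that, appraising vendor $i$ reveals $\langle v_i,x^*\rangle$.

Let $V$ be the span of the appraised vectors, $p$ the projection of $x^*$ on $V$, and $\rho=\|x^*-p\|$. A point $x$ is *consistent* with the answers exactly when its projection on $V$ is $p$ and $\|x-p\|=\rho$. The value of a vendor in $V$ is therefore known.

Any other vendor can be written as $v=v_V+ru$, with $v_V\in V$, $r>0$, and a unit vector $u\perp V$ that we call its *direction*. For consistent $x$ and $s=\langle u,x\rangle\in[-\rho,\rho]$,
$$\|v-x\|=F(s):=\sqrt{\|v_V-p\|^2+r^2+\rho^2-2rs}.$$

**Lemma 1.** Let $s,s'\in[-\rho,\rho]$ and $D=|F(s)-F(s')|$. Then $D\le2\rho$, and

(a) $D^2\le2|s-s'|\max\{|s|,|s'|\}$;

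(b) $D^2(1-|s'|/\rho)\le2(s-s')^2$ if $\rho>0$.

*Proof.* $F(s)$ is the distance in $\mathbb R^3$ from $(\|v_V-p\|,r,0)$ to $(0,s,\sqrt{\rho^2-s^2})$. Hence $D$ is at most the length $L\le2\rho$ of the chord between the two points of this semicircle. Since $(\sqrt a-\sqrt b)^2\le|a-b|$,
$$L^2\le(s-s')^2+|s^2-s'^2|=2|s-s'|\max\{|s|,|s'|\}.$$

For (b), write $s=\rho\cos\theta$ and $s'=\rho\cos\theta'$ with $\theta,\theta'\in[0,\pi]$. Then $|s-s'|=L\sin\frac{\theta+\theta'}2$. By concavity in $\theta$, this sine is at least $\min\{\sin\frac{\theta'}2,\cos\frac{\theta'}2\}$, whose square is $(1-|s'|/\rho)/2$. ∎

Let $\Sigma$ be the covariance operator of $\varphi$ under $P_1$, and put
$$T=\{\mu(P)-\mu(P_1):P\text{ a distribution with }(1-\varepsilon)P\le P_1\}.$$

**Lemma 2.** Let $u\in\mathcal H$ and $\sigma^2=\langle u,\Sigma u\rangle$. If $x,x'\in T$, $s=\langle u,x\rangle$ and $s'=\langle u,x'\rangle$, then
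$$|s|\le\sqrt\chi\,\sigma,\qquad |s-s'|\max\{|s|,|s'|\}\le2\kappa\sigma^2 .$$

*Proof.* Let $1+g$ and $1+g'$ be the corresponding densities relative to $P_1$. The functions $g,g'$ have mean zero and values in $[-1,\chi]$. Work in $L^2(P_1)$. Integrating the nonnegative functions $(1+g)(\chi-g)$, $(1+g)(1+g')$ and $(\chi-g)(\chi-g')$ gives
$$\|g\|^2\le\chi,\qquad-\langle g,g'\rangle\le\min\{1,\chi^2\}=\chi\gamma,$$
and likewise $\|g'\|^2\le\chi$.

The function $Y=\langle u,\varphi-\mu(P_1)\rangle$ has norm $\sigma$, and $s=\langle Y,g\rangle$. This gives the first claim.

For the second, assume $|s|\ge|s'|$, so that the left side is $s(s-s')$. The largest eigenvalue of $(f\otimes h+h\otimes f)/2$ is at most $(\|f\|\|h\|+\langle f,h\rangle)/2$. Therefore
$$s(s-s')=\langle Y,g\rangle\langle Y,g-g'\rangle\le\frac{\sigma^2}2\Big(\chi\sqrt{2+2\gamma}+\chi(1+\gamma)\Big)=2\kappa\sigma^2.\qquad∎$$

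Let $\mathbb B$ be the closed unit ball of $\mathcal H$. By comparison of support functions, the first claim places $T$ in a compact ellipsoid:
$$T\subseteq\Gamma^{1/2}\mathbb B,\qquad\Gamma=\chi\Sigma,\qquad\operatorname{tr}\Gamma\le\chi.\tag{2}$$

### A.2 For Sec. 4.1: Upper Bound

The following lemma with $\xi=0$ is the upper bound of Theorem 1.

**Lemma 3.** If $x^*$ is within a known distance $\xi$ of a point of $T$, then $q$ non-adaptive appraisals determine every $\|v_i-x^*\|$ to within $\sqrt{\kappa/q}+2\xi$.

*Proof.* Choose vendor 1. While some vendor outside the span of those chosen has a direction $u$ with $\langle u,\Sigma u\rangle>1/q$, choose it too. The chosen directions are orthonormal and $\operatorname{tr}\Sigma\le1$, so there are at most $q-1$ of them. Appraise the chosen vendors.

Consider a vendor outside $V$. Its direction $u$ has $\sigma^2\le1/q$. Let $I$ be the set of $s\in[-\rho,\rho]$ within $\xi$ of a point of $\{\langle u,x\rangle:x\in T\}$. This set contains $\langle u,x^*\rangle$. Estimate the distance by the midpoint of the range of $F$ on $I$.

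For $s,s'\in I$, Lemma 2 gives
$$|s-s'|\max\{|s|,|s'|\}\le2\kappa\sigma^2+4\xi\sqrt\chi\,\sigma+2\xi^2.$$
By Lemma 1(a), the squared error is at most $\kappa\sigma^2+2\xi\sqrt\chi\,\sigma+\xi^2\le(\sqrt\kappa\,\sigma+2\xi)^2$. ∎

### A.3 For Sec. 4.1: Lower Bounds

**A symmetric family.** For arrays $f,g$ of length $n$, write $\langle f,g\rangle_n=\frac1n\sum_lf_lg_l$. Take an array $y$ with mean zero and $\|y\|_n=1$. For a uniform permutation $\pi$, let $M$ be the law of the unit vector
$$Z=n^{-1/2}(y_{\pi(1)},\dots,y_{\pi(n)}).$$
For a mean-zero array $g\ge-1$, let $M_j^g$ be the law of $Z$ when $\pi$ is reweighted by $1+g_{\pi(j)}$.

Under $M_j^g$, coordinate $j$ has mean $\langle y,g\rangle_n/\sqrt n$. The other coordinates have equal means, and all coordinates sum to zero. For the linear kernel, it follows that
$$\mu(M)=0,\qquad\mu(M_j^g)=\frac{\langle y,g\rangle_n}{\sqrt{n-1}}\,b_j,\tag{3}$$
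where the $b_j$ are unit vectors with $\langle b_i,b_j\rangle=-1/(n-1)$ for $i\ne j$.

For $\alpha\in(0,1)$ with $\alpha n$ an integer, let $g_\alpha$ equal $-1$ on the first $\alpha n$ entries and $\chi(\alpha)$ on the rest. Let $g'_\alpha$ be its reversal. Both arrays have mean zero and squared norm $\chi(\alpha)$, and both give reweighted laws bounded by $M/(1-\alpha)$.

If $\alpha\le1/2$, then $(\chi(\alpha)-g_\alpha)(\chi(\alpha)-g'_\alpha)=0$. If $\alpha\ge1/2$, then $(1+g_\alpha)(1+g'_\alpha)=0$. In either case, the angle between $g_\alpha$ and $-g'_\alpha$ is $\theta=\arccos\gamma(\alpha)\in[0,\pi/2)$.

**Proof of the lower bound in Theorem 1.** Let $n$ be large, and set
$$\eta=2\sqrt{\chi/(n-1)},\qquad\alpha=\lfloor n(\varepsilon-3\eta)\rfloor/n.$$
Thus $\eta\to0$ and $\alpha\to\varepsilon$. Choose $y$ in the span of $g_\alpha,g'_\alpha$, at angle $\theta/4$ from $g_\alpha$ and $3\theta/4$ from $-g'_\alpha$. The numbers $a=\langle y,g_\alpha\rangle_n$ and $a'=-\langle y,g'_\alpha\rangle_n$ satisfy $0<a'\le a\le\sqrt\chi$ and
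$$a(a+a')=\chi(\alpha)\cos\tfrac\theta2\,\big(1+\cos\tfrac\theta2\big)=2\kappa(\alpha).$$

Define $h,h',c\ge0$ by
$$h=\frac{(1-\eta)a}{\sqrt{n-1}},\qquad h'=\frac{(1-\eta)a'}{\sqrt{n-1}},\qquad c^2=h^2-h'^2+\frac{2h(h+h')}{n-1}.$$
Then $h^2+c^2\le4h^2\le\eta^2$. Use the linear kernel on the unit ball of $\mathbb R^{n+1}$, and let $e_0$ be a unit vector orthogonal to $\mathbb R^n$. The vendors and the candidate truths are
$$P_i=(1-3\eta)M+\eta\big(\Delta_0+\Delta_{ce_0/\eta}+\Delta_{(hb_i-ce_0)/\eta}\big),$$
$$P_j^+=(1-\eta)M_j^{g_\alpha}+\eta\Delta_0,\qquad P_j^-=(1-\eta)M_j^{g'_\alpha}+\eta\Delta_{ce_0/\eta}.$$
All atoms lie in the unit ball. Every $P_j^\pm$ is admissible, because $1-\varepsilon\le(1-\alpha)(1-3\eta)$.

By (3), the embeddings of $P_i$, $P_j^+$ and $P_j^-$ are $hb_i$, $hb_j$ and $-h'b_j+ce_0$. The choice of $c$ gives
$$d(P_i,P_j^+)^2=d(P_i,P_j^-)^2=\frac{2nh^2}{n-1}\qquad(i\ne j).\tag{4}$$
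On the other hand, $d(P_j,P_j^+)=0$, while
$$d(P_j,P_j^-)^2=(h+h')^2+c^2\ge2h(h+h')=\frac{4(1-\eta)^2\kappa(\alpha)}{n-1}.$$

Take $n=q+1$ and answer every appraisal with the common value given by (4). Some vendor $j$ is never appraised, so both $P_j^+$ and $P_j^-$ produce this run. Under one of them, the error on vendor $j$ is at least $(1-\eta)\sqrt{\kappa(\alpha)/q}$. Continuity of $\kappa$ completes the proof. ∎

**Proof of Proposition 1.** Let $\alpha=\lfloor\varepsilon n/2\rfloor/n\in[\varepsilon/4,\varepsilon/2]$ and $\lambda=1-\alpha\ge3/4$. Take $y=g_\alpha/\sqrt{\chi(\alpha)}$, vendors $P_i=M_i^{-\lambda g_\alpha}$, and candidate truths $M_j^{g_\alpha}$. These truths are admissible because $P_i\ge\lambda M\ge\lambda^2M_j^{g_\alpha}$ and $\lambda^2\ge1-\varepsilon$.

For the Gaussian kernel, put $x_j=\mu(M_j^{g_\alpha})-\mu(M)$. By linearity, $\mu(P_i)-\mu(M)=-\lambda x_i$ and $\sum_jx_j=0$. The kernel is invariant under coordinate permutations. Hence the $x_j$ have a common norm $h$ and pairwise inner products $-h^2/(n-1)$.

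On the unit sphere the kernel equals $e^{-1}\sum_{l\ge0}\langle z,z'\rangle^l/l!$, a sum of positive semidefinite kernels. Keeping the linear term and using (3), we get
$$h^2\ge\frac{\chi(\alpha)}{e(n-1)}\ge\frac{\varepsilon}{4e(n-1)}.$$

Under truth $j$, vendor $j$ is at distance $(1+\lambda)h$. All other vendors are at one common distance, at most $\sqrt{1+\lambda^2}\,h$. The gap is at least $h/2$ because $\lambda\ge3/4$.

Answer every appraisal with the common value. Two vendors $j,l$ remain unappraised, and truths $j$ and $l$ both produce the run. Under one of them, the error on vendor $j$ is at least $h/4$. Finally, use $n-1\le\max\{q+1,2/\varepsilon\}$ and $8\sqrt{2e}<20$. ∎

### A.4 For Sec. 4.2

**Lemma 4.** Fix $G>0$. If $x^*$ lies in a known ellipsoid $\mathcal E=x_0+\Gamma^{1/2}\mathbb B$ with $\operatorname{tr}\Gamma\le G$, then $q$ appraisals suffice for regret at most $(1+o(1))\sqrt{2G/q}$. The $o(1)$ term depends only on $G$ and $q$.

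*Proof.* Appraise vendor 1. At each step $t=1,\dots,q-1$, choose a vendor $i_t$ and a consistent $x_t\in\mathcal E$ that jointly minimize $\|v_{i_t}-x_t\|$, and appraise $i_t$. The minimum exists by compactness. Output the best appraised vendor, and suppose that its regret is $\delta>0$.

Since $x^*$ is always consistent,
$$\|v_{i_t}-x_t\|\le\min_i\|v_i-x^*\|\le\|v_{i_t}-x^*\|-\delta.$$
So $v_{i_t}$ is outside the current span. Let $u_t$ be its direction and $\rho_t$ the value of $\rho$ before step $t$. Lemma 1 gives $\rho_t\ge\delta/2$ and, with $\lambda_t=|\langle u_t,x^*\rangle|/\rho_t$,
$$\langle u_t,x_t-x^*\rangle^2\ge\tfrac12\delta^2(1-\lambda_t).$$

Put $\ell=q-2$ and $\Lambda=\log(16/\delta^2)$. We have $\rho_1\le2$ and $\rho_{t+1}^2=(1-\lambda_t^2)\rho_t^2$, so $\prod_{t\le\ell}(1-\lambda_t^2)\ge e^{-\Lambda}$. Hence $\sum_{t\le\ell}\lambda_t^2\le\Lambda$. Dividing by $\prod_{t\le\ell}(1+\lambda_t)\le e^{\sqrt{\ell\Lambda}}$ gives
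$$\prod_{t\le\ell}(1-\lambda_t)\ge e^{-\Lambda-\sqrt{\ell\Lambda}}.$$

Consider the $\ell\times\ell$ matrix $A_{st}=\langle u_s,x_t-x^*\rangle$. Consistency gives $A_{st}=0$ for $s<t$. Therefore
$$(\det A)^2\ge(\delta^2/2)^\ell e^{-\Lambda-\sqrt{\ell\Lambda}}.$$

We can also write $A_{st}=\langle\Gamma^{1/2}u_s,y_t-y^*\rangle$ with $y_t,y^*\in\mathbb B$. Expand the determinant by multilinearity in the columns. Terms that use $y^*$ twice vanish. Each of the other $\ell+1$ terms has absolute value at most $\prod_s\|\Gamma^{1/2}u_s\|$, by Cauchy–Schwarz in the exterior power and Hadamard's inequality. Since the $u_s$ are orthonormal, the AM–GM inequality yields $(\det A)^2\le(\ell+1)^2(G/\ell)^\ell$. Thus
$$\delta^2\le\frac{2G}\ell\,(\ell+1)^{2/\ell}\exp\Big(\frac\Lambda\ell+\sqrt{\frac\Lambda\ell}\Big).$$
Either $\delta^2\le G/q$, or $\Lambda\le\log(16q/G)=o(\ell)$. The claim follows in both cases. ∎

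**Proof of Theorem 2.** Let $\chi_0=\chi^2/(4(1+\chi))=\varepsilon^2/(4(1-\varepsilon))$. The claimed rates are $\sqrt{2\chi/q}$ and $\sqrt{2\chi_0/q}$.

*Upper bounds.* For $R_q$, apply Lemma 4 to (2).

For $R_q^{\rm clean}$, let $J$ be the set of vendors that are themselves admissible truths. Let $aP_0$ be the pointwise minimum of the measures $P_j$ with $j\in J$, where $P_0$ is a probability measure and $a\ge1-\varepsilon$. For $j\in J$, the density $dP_j/dP_0$ has mean 1 and values in $[a,(1+\chi)a]$. Its variance is therefore at most
$$((1+\chi)a-1)(1-a)\le\chi_0.$$
As in (2), Cauchy–Schwarz places all these $\mu(P_j)$ in one ellipsoid, centered at $\mu(P_0)$, with trace at most $\chi_0$. Apply Lemma 4.

*Lower bound for $R_q$.* Use the market from the proof of Theorem 1, now with $y=g_\alpha/\sqrt{\chi(\alpha)}$, $c=0$, $n=q+2$, and only the truths $P_j^+$. Then $h=(1-\eta)\sqrt{\chi(\alpha)/(q+1)}$. Under $P_j^+$, vendor $j$ has value 0 and all others have one common value, at most $-\sqrt2h$.

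Answer every appraisal with that value. Some $j$ is neither appraised nor selected, and under $P_j^+$ the regret is at least $\sqrt2h$.

*Lower bound for $R_q^{\rm clean}$.* Let $n=q+2$ and $w=\lfloor n/(2+\chi)\rfloor/n$. Let $1+g$ be the array of mean 1 that is proportional to $1+\chi$ on $wn$ entries and to 1 on the rest. Then
$$\|g\|_n^2=\frac{w(1-w)\chi^2}{(1+w\chi)^2}\longrightarrow\chi_0.$$
Take $y=g/\|g\|_n$, the linear kernel, and $P_i=M_i^g$. Since $P_j\le(1+\chi)P_i$ for all $i,j$, every vendor is an admissible truth. By (3), the pairwise distances are equal and at least $\sqrt{2/(q+1)}\,\|g\|_n$. The same answering strategy gives the bound. ∎

**Randomized policies.** In the constructions for Theorems 1 and 2, fix the policy's random seed and draw the truth uniformly from the candidates. The stated regret occurs with probability at least $1-(q+1)/n$. The stated valuation error occurs with probability at least $(1-q/n)/2$. For fixed $\beta<1/2$, take $n=\lfloor(q+1)/(1-2\beta)\rfloor+1$. Both theorems' lower bounds, multiplied by $\sqrt{1-2\beta}$, then hold for randomized policies that may fail with probability $\beta$.

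### A.5 For Sec. 4.3

**Proof of Theorem 3.** Consider the mean of at least $m$ i.i.d. Hilbert space vectors of norm at most $b$. Its expected distance from its expectation is at most $b/\sqrt m$. By McDiarmid's inequality, this distance exceeds $b\zeta$ with probability at most $\beta/(n+3)$.

Let $w=dP^*/dP_1\in[0,1+\chi]$. Apply the bound to $\varphi$ on each of the $n+1$ samples, and to $w\varphi$ and $w$ on $D_1$. All $n+3$ bounds hold together with probability at least $1-\beta$. We work on this event, and use hats for empirical distributions.

Let $\bar w$ be the mean of $w$ on $D_1$. Moving all weights toward 0, or all toward $1+\chi$, produces weights $w'\in[0,1+\chi]$ with empirical mean 1 and $\mathbb E_{\hat P_1}|w-w'|=|\bar w-1|$. The distribution $P'=w'\hat P_1$ satisfies $(1-\varepsilon)P'\le\hat P_1$ and
$$\|\mu(P')-\mu(\hat P^*)\|\le2(1+\chi)\zeta+\zeta\le\xi:=\frac{3\zeta}{1-\varepsilon}.$$

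Apply Lemma 3 to the market $\hat P_1,\dots,\hat P_n$ with hidden embedding $\mu(\hat P^*)$. It recovers every $\nu(D_i)$ to within $\sqrt{\kappa/q}+2\xi$. Finally, $|\nu(D_i)-\Upsilon(P_i)|\le2\zeta$. ∎

**Lemma 5.** Let $A_{st}=\langle\psi_s,W^{1/2}y_t\rangle$ for $s,t\le\ell$, where $\|\psi_s\|,\|y_t\|\le1$ and $W$ is positive semidefinite and trace class. If $|A_{tt}|\ge1$ for all $t$ and $|A_{st}|\le\eta$ for $s<t$, then
$$1\le(\operatorname{tr}W/\ell)^{1/3}+(\eta^2\ell)^{1/3}.$$

*Proof.* Let $S(X)$ be the sum of the $2/3$ powers of the singular values of $X$. We use three standard facts [14]:

- $S(X)$ is at least the corresponding sum for the moduli of the eigenvalues (Weyl).
- $S(X+Y)\le S(X)+S(Y)$ (Rotfel'd).
- $S(XYZ)\le(\|X\|_{\rm HS}\|Y\|_{\rm HS}\|Z\|_{\rm HS})^{2/3}$ (Hölder's inequality for Schatten classes).

Let $U$ be the strictly upper triangular part of $A$. Since $A-U$ is triangular, $\ell\le S(A-U)\le S(A)+S(U)$. The third fact gives $S(A)\le\ell^{2/3}(\operatorname{tr}W)^{1/3}$. By concavity, $S(U)\le\ell^{2/3}\|U\|_{\rm HS}^{2/3}\le\ell(\eta^2\ell)^{1/3}$. Divide by $\ell$. ∎

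**Proof of the upper bound in Theorem 4.** Implicit constants may depend on $\varepsilon$. By monotonicity in $\tau$, we may assume $\tau\ge\delta^2$.

*The policy.* Keep the set of points in the ellipsoid (2) that match all answers so far to within $\tau$. This set contains $x^*$. While some vendor's distance varies by more than $2\delta$ over the set, appraise that vendor. On stopping, estimate each distance by the midpoint of its range. It remains to bound the number of steps.

*A nearly triangular system.* Let $i_t$ be the vendor appraised at step $t$, and put $d_t=\|v_{i_t}-x^*\|$ and $D_t=\max\{d_t,\delta\}$. There is a point $x_t$ in the ellipsoid with
$$\big|\|v_{i_t}-x_t\|-d_t\big|>\delta,\qquad\big|\|v_{i_s}-x_t\|-d_s\big|\le2\tau\quad(s<t).$$
With $\psi_s=(v_{i_s}-x^*)/D_s\in\mathbb B$, define
$$G_{st}=\frac{\|v_{i_s}-x_t\|^2-d_s^2}{D_s}=\frac{\|x_t-x^*\|^2}{D_s}-2\langle\psi_s,x_t-x^*\rangle.$$
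Factoring the difference of squares gives $|G_{tt}|>\delta$, and $|G_{st}|\le2\tau(2d_s+2\tau)/D_s\le5\tau$ for $s<t$.

*Removing the long axes.* Set
$$W_0=\frac{64\Gamma}{\delta^2},\qquad\eta=\frac{24\tau}\delta\le\frac14,\qquad L=\frac1{1000\eta^2},\qquad p=\Big\lceil\frac{64\chi}{\delta^2L}\Big\rceil=O\Big(1+\frac{\tau^2}{\delta^4}\Big).$$
Let $\Pi$ project onto the eigenvectors of $W_0$ with eigenvalues above $L$. Its rank is at most $p$. The operator $W=(I-\Pi)W_0$ has norm at most $L$ and trace at most $pL$.

Using a grid, divide the steps into $\delta^{-O(p)}$ classes. Within a class, the numbers $\|x_t-x^*\|^2$ differ by at most $\tau\delta$, and the vectors $\Pi x_t$ differ in norm by at most $\tau/2$.

Fix a class and let $f$ be its last step. For its other steps $s,t$, put $H_{st}=\langle\psi_s,(I-\Pi)(x_t-x_f)\rangle$. Then $|G_{st}-G_{sf}+2H_{st}|\le2\tau$. Hence $|H_{st}|\le6\tau$ for $s<t$, and $|H_{tt}|\ge(\delta-7\tau)/2\ge\delta/4$.

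Write $x_t-x_f=2\Gamma^{1/2}y_t$ with $y_t\in\mathbb B$. The matrix $4H_{st}/\delta=\langle\psi_s,W^{1/2}y_t\rangle$ satisfies the hypotheses of Lemma 5.

*Tensor powers.* Its entrywise $p$th power satisfies those hypotheses too, with vectors $\psi_s^{\otimes p}$ and $y_t^{\otimes p}$, with $\eta^p$ in place of $\eta$, and with $W^{\otimes p}$ restricted to symmetric tensors. The trace of this restriction is the complete homogeneous symmetric polynomial of degree $p$ in the eigenvalues $w_j$ of $W$. By its generating function, this trace is at most
$$(2L)^p\prod_j\Big(1-\frac{w_j}{2L}\Big)^{-1}\le(2L)^pe^{\operatorname{tr}W/L}\le(2eL)^p\le\frac{\eta^{-2p}}{180}.$$

Let $\ell=\lfloor\eta^{-2p}/8\rfloor\ge\eta^{-2p}/16$. If the class had more than $\ell$ steps, Lemma 5 on an $\ell\times\ell$ principal submatrix would give $1\le(16/180)^{1/3}+1/2<1$. So every class has at most $\ell\le\delta^{-2p}$ steps, and there are $\delta^{-O(p)}$ steps in total. ∎

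**Proof of the lower bound in Theorem 4.** Let $t=\varepsilon/(2-\varepsilon)$ and $r=\lfloor t^2/(8\delta^2)\rfloor$. Use the linear kernel on the unit sphere of $\mathbb R^r$. For a unit vector $w$, let $P_w$ have density $1+t\operatorname{sign}\langle w,z\rangle$ relative to the uniform law.

Since $(1-t)/(1+t)=1-\varepsilon$, every vendor in a market of such distributions is an admissible truth. Also $\mu(P_w)=hw$, where $h=t\,\mathbb E|z_1|$ for uniform $z$. The standard bounds $(2r)^{-1/2}\le\mathbb E|z_1|\le r^{-1/2}$ give $2\delta\le h\le4\delta$ for small $\delta$.

Put $a=\tau/(6\delta)$. Independent uniform unit vectors satisfy $|\langle w,w'\rangle|>a$ with probability at most $2e^{-ra^2/2}$. By a union bound, there are $n=\lfloor e^{ra^2/4}\rfloor$ unit vectors whose pairwise inner products lie in $[-a,a]$. Take the corresponding vendors. Their pairwise distances are within $\sqrt2ha\le\tau$ of $\sqrt2h$, and so exceed $2\delta$.

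Answer every appraisal with $-\sqrt2h$. After at most $n-2$ appraisals, two unappraised vendors $j,l$ are both possible truths. The value of vendor $j$ differs between these truths by more than $2\delta$. Hence $N(\delta,\tau)\ge n-1$, where $ra^2=\Theta(\tau^2/\delta^4)$.

Theorem 1 also gives $N(\delta,\tau)=\Omega(\delta^{-2})$. Taking the larger of the two bounds proves the claim. ∎
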